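# Sample Complexity Exponents for Structure Identification of Spring-Mass-Damper Chains from End Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to constants in the exponent, how many samples are needed to identify all $N$ links of a spring-mass-damper chain from its two ends. Ma and Zhou used such a chain, with one unknown link, to test a two-stage identification method. We keep their parameter ranges and assume known masses and wall links, bounded inputs, and Gaussian measurement noise. If each spring and damper takes one of $q$ equally spaced values, with $2\le q\le e^N$, exact recovery requires $\exp\Theta((N\ln^2q)^{1/3})$ samples for a uniformly random chain and $\exp\Theta((N\ln q)^{1/2})$ in the worst case. Estimating real-valued parameters to a fixed small error requires $\exp\Theta(N)$ samples in the worst case. The lower bounds allow adaptive inputs and sampling instants. The two finite-valued rates are attained under slow, randomly spaced sampling by a two-stage algorithm whose second stage uses $O(N^2)$ arithmetic operations.

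**Index Terms:** Structure identification, sample complexity, irregular sampling, networked dynamic system.

## I. Introduction

### A. Motivation and Practical Significance

The interconnections of a networked dynamic system (NDS) must often be inferred from a few accessible subsystems. Ma and Zhou [1], building on [2], estimate transfer function interpolations from irregular samples and then recover the interconnection parameters by two linear regressions. Their test case is a chain of 100 carts, driven and measured at its ends, in which one link is unknown.

Their rank condition fails on this chain once three links are unknown (Remark 1). They also report a large demand for data, and an accuracy that depends strongly on the interpolation points. We ask how far a better input, sampling schedule or estimator could go when all interior links are unknown. Besides real parameters, we consider finitely many possible values, as when components come from a catalogue or are either intact or damaged.

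### B. Literature Review and Existing Gaps

Regarding lower bounds, Tsiamis and Pappas [3] constructed under-excited linear systems that need exponentially many samples. Sun, Li and Mo [4] proved superpolynomial bounds for unbiased estimation of real poles. Chatzikiriakos and coauthors [5], [6] gave instance-dependent bounds for finite model classes with state measurements. These results do not give the dependence on $N$ for a chain with bounded physical parameters.

In inverse problems, peeling off one layer at a time is classical [7]. Mandache [8] proved instability by metric entropy, and we use his principle. Wang and Liao [9] recently obtained sharp stability estimates for smooth, lossless one-dimensional media. Our chain is rough and dissipative.

The closest rates arise in trace reconstruction. De, O'Donnell and Servedio [10] and Nazarov and Peres [11] showed that mean-based algorithms need $\exp\Theta(N^{1/3})$ traces in the worst case, using bounds for Littlewood-type polynomials [12], [13]. We borrow their balance between attenuation and analytic continuation from a short arc. Their data depend linearly on the unknown string. The response of a chain is nonlinear because of multiple reflections, and its worst-case exponent turns out to be $1/2$. To our knowledge, matching bounds for this identification problem were not previously available.

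### C. Main Contributions

The results hold for all large $N$ under Assumptions 1 and 2 below.

- **Matching bounds.** With $b=\ln q$ and $2\le q\le e^N$, the logarithm of the optimal sample size has the following order.

| Parameters | Guarantee | Order |
|---|---|---|
| $q$ values | exact recovery, random chain | $(b^2N)^{1/3}$ |
| $q$ values | exact recovery, every chain | $(bN)^{1/2}$ |
| real | fixed error below $3/4$, every chain | $N$ |

- **An algorithm without the rank condition.** One actuator and one randomly clocked sensor attain the first two rates.
- **An explicit obstruction.** A pattern of soft and stiff springs shields the middle third of the chain and separates the worst case from the random case.

### D. Paper Organization

Section II states the problem, Section III gives the algorithm, and Section IV states the bounds. Section V constructs the shield, and Section VI concludes. Proofs are collected in the Appendix.

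We write $j=\sqrt{-1}$, and $\|\cdot\|$ is the Euclidean or spectral norm. The positive constants $c,C$ may change between occurrences and depend only on the noise variance. Throughout, $N$ exceeds a sufficiently large constant.

## II. Problem Formulation and Preliminaries

### A. Model of the Chain

Carts $0,\dots,N$ lie between two walls, so that $x_{-1}=x_{N+1}=0$. Link $i$, for $0\le i\le N+1$, has elongation $d_i=x_i-x_{i-1}$. The dynamics are
$$
m_i\ddot x_i=f_{i+1}-f_i+u_i,\qquad f_i=k_id_i+\mu_i\dot d_i,\tag{1}
$$
where $u_i=0$ for $0<i<N$.

**Assumption 1.** The parameters lie in the ranges of [1]: $m_i\in[1,1.5]$, $k_i\in[0.5,2]$ and $\mu_i\in[0.1,0.5]$. The masses and the two wall links are known. The unknown is $\theta=(k_i,\mu_i)_{i=1}^N$.

Let $M,D,K$ be the mass, damping and stiffness matrices, and put $Z(s)=s^2M+sD+K$. The measured transfer functions are $H_{pp'}=e_p^TZ^{-1}e_{p'}$, where $p,p'\in\{0,N\}$.

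The *response to $p$* at $s$ is $x=Z(s)^{-1}e_p$. For it, $f_i=g_id_i$ with $g_i=k_i+\mu_is$. The vectors $w_i=(sx_i,f_{i+1})^T$ satisfy
$$
w_i=T_iw_{i-1},\qquad T_i=\begin{bmatrix}1&0\\ sm_i&1\end{bmatrix}\begin{bmatrix}1&s/g_i\\0&1\end{bmatrix},\qquad 0<i<N.\tag{2}
$$
Write $T_{i:i'}=T_{i'}\cdots T_{i+1}$ and $T_{i:i}=I$. These matrices have determinant one and are analytic for $|s|<1$.

### B. Model of the Experiment

**Assumption 2.** The chain starts at rest, and $|u_0(t)|,|u_N(t)|\le1$. A *procedure* takes $n$ samples
$$
y_r=x_{p_r}(t_r)+\xi_r,\qquad p_r\in\{0,N\},\quad t_1\le\dots\le t_n,
$$
and outputs an estimate $\hat\theta$. The $\xi_r$ are independent $\mathcal N(0,\sigma^2)$ variables, with $\sigma>0$ fixed. Inputs, instants and channels may depend causally on earlier samples and on internal randomness.

Neither the duration nor the sampling rate is restricted.

### C. Problem Formulation and Preliminaries

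A *$q$-valued chain* has each $k_i$ and $\mu_i$ on the grid of $q$ equally spaced points of its range, endpoints included. In the *random chain*, all parameters are independent, with masses uniform on $[1,1.5]$ and springs and dampers uniform on their grids. We assume $2\le q\le e^N$ and set
$$
b=\ln q,\qquad \tau_{\rm av}=(b^2N)^{1/3},\qquad \tau_{\rm wc}=(bN)^{1/2}.
$$

**Identification Problem:** Find the least $n$ for which some procedure achieves, with probability at least $3/4$:

- $\hat\theta=\theta$ for the random chain (denoted $n_{\rm av}$);
- $\hat\theta=\theta$ for each $q$-valued chain (denoted $n_{\rm wc}$);
- $\|\hat\theta-\theta\|_\infty\le\delta$ for each chain satisfying Assumption 1 (denoted $n_{\rm re}$).

Two propagation estimates are needed. The first uses exponential weights in the manner of Combes and Thomas [14]. The second reflects the quadratic low-frequency localization law for random chains [15].

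**Lemma 1 (Attenuation).** The impulse responses of the $H_{pp'}$ are bounded by $CNe^{-ct/N^2}$. At $s=j\omega$, with $\nu=\min(|\omega|,1)$, the response to $p$ satisfies
$$
|d_i|\le CN\exp(-c\nu^2|i-p|).
$$
In particular, $\|w_i\|\le CN^2$ for $|\omega|\le1$.

**Lemma 2 (Growth).** For $|s|\le1/2$, every chain satisfies $\|T_{i:i'}(s)\|\le e^{CN|s|}$. If the triples $(m_i,k_i,\mu_i)$ are independent and identically distributed, then
$$
\mathbb E\|T_{i:i'}(s)\|^2\le C\exp\big(CN(|\operatorname{Re}s|+|s|^2)\big).
$$

*Proofs.* See Appendix A.

## III. Two-Stage Structure Identification Algorithm

The algorithm has two design parameters, a real $L\ge2$ and a positive integer $J$. Define
$$
z_l=-jL(1+l/J),\qquad \omega_l=1/|z_l|,\qquad 1\le l\le J,
$$
so that $1/z_l=j\omega_l$. The sampling intervals have the range used in [1].

**Assumption 3 (for the algorithm only).** Cart $0$ is sampled at intervals that are uniform on $[0.1,5]$ and independent of each other, the chain and the noise.

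### Stage 1: Estimation of Interpolations from Irregular Data

As in [1], [2], the first stage estimates $\eta_l=H_{00}(j\omega_l)$. Apply $u_0(t)=J^{-1}\sum_l\cos\omega_lt$ and $u_N=0$, and set
$$
\hat\eta_l=\frac{2J}{n}\sum_{r=1}^ny_re^{-j\omega_lt_r}.
$$

**Lemma 3.** Under Assumptions 1–3, for every $\varepsilon>0$,
$$
\mathbb P\Big(\max_l|\hat\eta_l-\eta_l|>\varepsilon\Big)\le \frac{CN^{10}J^5L^2}{n\varepsilon^2}.
$$

### Stage 2: Parameter Reconstruction via Layer Peeling

Put $z=1/s$ and $\beta=1/200$. Define admittances and reflection coefficients by
$$
Y_{N+1}=\frac1{\mu_{N+1}+k_{N+1}z},\qquad
Y_i=\frac1{\mu_i+k_iz}+\frac{z}{m_i+z/Y_{i+1}},\qquad
\rho_i=\frac{1-Y_i}{1+Y_i}.\tag{3}
$$

**Lemma 4.** For $1\le i\le N$:

1. The response to $0$ at $s=j\omega\ne0$ satisfies $sx_{i-1}=-Y_if_i$.
2. For $|z|\le2\beta$, we have $\operatorname{Re}Y_i\ge1$, $|Y_i|\le13$, and
$$
\big|Y_i-(\mu_i+k_iz)^{-1}-z/m_i\big|\le2|z|^2.
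$$
3. $|\rho_i|\le2$ on the half-plane $\operatorname{Re}z\ge-\beta$.

Thus link $i$ can be read from $\rho_i$ near $z=0$. To reach that region from the points $z_l$, we use classical rational interpolation [16]. Let
$$
B(z)=\prod_{l=1}^J\frac{z-z_l}{z-z_l+2\beta},\qquad
\gamma_l(z)=\frac{(z+1)B(z)}{(z_l+1)(z-z_l)B'(z_l)}.
$$

**Lemma 5.** If $\rho$ is rational with $|\rho|\le2$ on $\operatorname{Re}z\ge-\beta$, then for $|z|\le\beta/2$,
$$
\Big|\rho(z)-\sum_l\gamma_l(z)\rho(z_l)\Big|\le Ce^{-cJ/L^2},\qquad \sum_l|\gamma_l(z)|\le Ce^{J/L}.
$$

*Proofs of Lemmas 3–5.* See Appendix B.

Let $\zeta=\kappa/q$, where $\kappa\le\beta$ is a small constant. At $s=j\omega_l$, initialize
$$
\hat w_{0,l}=\big(s\hat\eta_l,\ (m_0s^2+g_0)\hat\eta_l-1\big)^T.
$$
Then perform the following steps for $i=1,\dots,N$.

*Step 2a: Linear extrapolation.* Writing $\hat w_{i-1,l}=(\hat v_l,\hat f_l)^T$, form
$$
\hat\rho_i(z)=\sum_l\gamma_l(z)\frac{\hat f_l+\hat v_l}{\hat f_l-\hat v_l}.
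$$

*Step 2b: Rounding and propagation.* Compute
$$
G_i=\operatorname{Re}\left[\left(\frac{1-\hat\rho_i(\zeta)}{1+\hat\rho_i(\zeta)}-\frac{\zeta}{m_i}\right)^{-1}\right].
$$
Round $G_i$ to the damper grid to obtain $\hat\mu_i$. Round $(G_i-\hat\mu_i)/\zeta$ to the spring grid to obtain $\hat k_i$. If $i<N$, use these values in (2) to compute $\hat w_{i,l}$.

If a denominator vanishes, the output is arbitrary. Stage 2 takes $O(J^2+NJ)$ arithmetic operations. Because rounding makes each peeled link exact, extrapolation errors do not accumulate along the chain.

**Remark 1.** The matrix $\varGamma$ in Step 2a of [1] has at least as many rows as columns only if the ranks of the three parameter coefficient matrices defined there sum to at most the number of outputs. In the realization used there, different unknown links contribute linearly independent force directions. With two sensors, that rank condition therefore permits at most two unknown links.

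## IV. Theoretical Analysis

Assumptions 1 and 2 are in force throughout.

### A. Upper Bounds

**Theorem 1.** Suppose Assumption 3 holds, and let $A$ be a sufficiently large constant.

1. With $L=2(N/b)^{1/3}$, $J=\lceil AbL^2\rceil$ and $n\ge e^{C\tau_{\rm av}}$, the algorithm recovers the random chain with probability at least $0.8$.
2. With $L=2(N/b)^{1/2}$, $J=\lceil AbL^2\rceil$ and $n\ge e^{C\tau_{\rm wc}}$, it recovers each $q$-valued chain with probability at least $0.9$.
3. With $L=2$, $J=\lceil AN\rceil$ and $n\ge e^{CN}$, an estimator based on Stage 1 achieves $\|\hat\theta-\theta\|_\infty\le e^{-N}$ with probability at least $0.9$ for each real-valued chain.

In parts 1 and 2, Stage 2 uses $O(N^2)$ arithmetic operations.

*Proof.* See Appendix C.

### B. Lower Bounds

Let $a=\lceil N/3\rceil$. The *middle block* consists of the $N_b=N-2a$ links $a+1,\dots,N-a$. The following bounds hold even if everything except the middle springs is revealed to the procedure.

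**Theorem 2 (Random Chains).** For the random chain, every procedure with $n\le e^{c\tau_{\rm av}}$ misidentifies at least $N/13$ springs with probability at least $1-e^{-c\tau_{\rm av}}$.

**Theorem 3 (Worst Case).** There are two distinct $q$-valued chains, differing only in middle springs, for which the output distributions of every procedure with $n\le e^{c\tau_{\rm wc}}$ are within total variation distance $e^{-c\tau_{\rm wc}}$.

**Theorem 4 (Real Parameters).** There are two chains, differing only in middle springs, for which the output distributions of every procedure with $n\le e^{cN}$ are within total variation distance $e^{-cN}$. Some spring equals $0.5$ in one chain and $2$ in the other.

*Proofs.* See Appendices D–G.

Two distributions at distance less than $1/2$ cannot assign probability $3/4$ to disjoint events, one each. The four theorems therefore give the main result.

**Corollary 1.** Uniformly over $2\le q\le e^N$ and $e^{-N}\le\delta<3/4$,
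$$
\ln n_{\rm av}=\Theta\big((N\ln^2q)^{1/3}\big),\qquad
\ln n_{\rm wc}=\Theta\big((N\ln q)^{1/2}\big),\qquad
\ln n_{\rm re}=\Theta(N).
$$

Guessing the midpoint of each range already achieves $\delta=3/4$. Any uniform improvement on that guess costs exponentially many samples.

**Remark 2.** The chains in [1] are drawn from continuous uniform distributions. The proof of Theorem 2 also applies to them: with $n\le e^{cN^{1/3}}$, at least $N/13$ springs are placed on the wrong side of $1.25$, with probability tending to one.

## V. An Explicit Shielded Chain

Damping attenuates frequency $\omega$ by $e^{-cN\omega^2}$ on its way to the middle block. It therefore hides, to precision $e^{-c\tau}$, the frequencies above $\sqrt{\tau/N}$. The following construction lowers this cutoff to order $\tau/N$. It is a mechanical version of the staggered quarter-wave mirrors of optics [17].

Take all masses equal to $1$ and all dampers equal to $0.1$. Fix a large constant integer $\lambda_0\ge10$, and an integer $\tau$ with $1\le\tau\le N/(300\lambda_0)$. Put $\lambda_{h+1}=\lceil1.1\lambda_h\rceil$, so that $1.1\le\lambda_{h+1}/\lambda_h\le1.2$.

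A *cell* of size $\lambda$ consists of $\lambda$ springs of stiffness $1/2$ followed by $2\lambda$ springs of stiffness $2$. A *stack* consists of $2\tau$ identical cells. Starting at link $1$, concatenate one stack for each $\lambda_h\le N/(300\tau)$. The total length is
$$
6\tau\sum_h\lambda_h\le66\tau\max_h\lambda_h<N/4.
$$
Place the mirror image of this pattern at the right end. Give stiffness $2$ to all remaining springs outside the middle block. All these values lie on every grid.

**Lemma 6 (Shielding).** For any admissible middle springs and $360\tau/N\le|\omega|\le1/\lambda_0$, the response to either end at $s=j\omega$ satisfies
$$
\sum_{i=a+1}^{N-a}|d_i|^2\le CN^6(1.1)^{-2\tau}.
$$

*Proof.* See Appendix F.

## VI. Conclusions

All interior links of the chain can be identified from one end under irregular sampling. For fixed $q$ and $\delta<3/4$, a budget of $n$ samples supports $\Theta(\ln^3n)$ random finite-valued links, $\Theta(\ln^2n)$ arbitrary finite-valued links, or $\Theta(\ln n)$ arbitrary real-valued links. No bounded input design, sampling schedule or estimator improves these orders.

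The results are asymptotic. The constants have not been evaluated, so no numerical claim is made for 100 carts. The exact exponent for random real-valued chains remains open.

## Appendix

### A. Proofs of Lemmas 1 and 2

*Lemma 1.* Since $\sum|x_i|^2\le(N+1)^2\sum|d_i|^2$, we have $K\succeq cN^{-2}I$. Also $K/20\preceq D\preceq K$. For $\epsilon=c/N^2$ with $c$ small, the function
$$
V=\tfrac12\dot x^TM\dot x+\tfrac12x^TKx+\epsilon x^TM\dot x+\tfrac\epsilon2x^TDx
$$
is within a factor two of the mechanical energy. Along unforced motions,
$$
\dot V=-\dot x^TD\dot x+\epsilon\dot x^TM\dot x-\epsilon x^TKx\le-cN^{-2}V.
$$
As $\|x\|\le CN\sqrt V$, the impulse response bound follows.

For the frequency bound, take $p=0$ by symmetry. If $|\omega|\le c/N$, then $K-\omega^2M\succeq K/2$. The real part of $x^*Zx=\bar x_0$ then gives $\frac14\sum|d_i|^2\le|x_0|=|d_0|$. Thus $|d_i|\le4$, which suffices.

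Otherwise, let $\phi_i=e^{2\alpha i}$ with $0<\alpha\le1$. Multiply row $i$ of $Zx=e_0$ by $\phi_i\bar x_i$ and sum by parts:
$$
\sum\phi_ig_i|d_i|^2-\omega^2\sum\phi_im_i|x_i|^2=\bar x_0-\mathcal R,\qquad
\mathcal R=\sum(\phi_i-\phi_{i-1})g_id_i\bar x_{i-1}.
$$
Put $U^2=\sum\phi_i|d_i|^2$, $X^2=\sum\phi_i|x_i|^2$ and $E=U^2+\omega^2X^2$. Then $|x_0|\le\sqrt E$ and
$$
|\mathcal R|\le C\alpha(1+|\omega|)UX\le C\alpha E/\nu.
$$
The imaginary part of the identity gives $|\omega|U^2\le10(|x_0|+|\mathcal R|)$. The real part gives $\omega^2X^2\le2U^2+|x_0|+|\mathcal R|$. Hence
$$
E\le C\sqrt E/\nu+C\alpha E/\nu^2.
$$
Choosing $\alpha=c\nu^2$ yields $\sqrt E\le C/\nu\le CN$, and $|d_i|\le e^{-\alpha i}\sqrt E$. Summing the $d_i$ bounds $x_i$, and hence $w_i$. ∎

*Lemma 2.* Uniformly for $|s|\le1/2$,
$$
T_i=I+sQ_i+O(|s|^2),\qquad Q_i=\begin{bmatrix}0&1/k_i\\m_i&0\end{bmatrix}.\tag{4}
$$
This proves the first bound. The matrix $\mathbb EQ_i$ is self-adjoint for the norm
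$$
\|(v,f)\|_*^2=\mathbb E[m_i]\,|v|^2+\mathbb E[1/k_i]\,|f|^2.
$$
For fixed $w$, the first-order term of $\mathbb E\|T_iw\|_*^2$ is therefore $2(\operatorname{Re}s)\langle(\mathbb EQ_i)w,w\rangle_*$. So
$$
\mathbb E\|T_iw\|_*^2\le(1+C|\operatorname{Re}s|+C|s|^2)\|w\|_*^2.
$$
Iterate using independence, and sum over two basis vectors. ∎

### B. Proofs of Lemmas 3–5

*Lemma 3.* The steady-state part of $2Jy_re^{-j\omega_lt_r}$ equals $\eta_l$ plus $2J-1$ multiples of exponentials $e^{j\omega t_r}$ with $1/(4JL)\le|\omega|\le1$. By Lemma 1, the coefficients have modulus at most $CN$.

The characteristic function $\chi$ of a sampling interval satisfies $|\chi(\omega)|\le1-c\omega^2$ for $|\omega|\le1$. Thus
$$
\mathbb E\Big|\frac1n\sum_re^{j\omega t_r}\Big|^2\le\frac{2}{n(1-|\chi(\omega)|)}\le\frac{CJ^2L^2}{n}.
$$
By Lemma 1, the transient is at most $CN^3e^{-ct/N^2}$. Since $t_r\ge r/10$, it contributes at most $CJN^5/n$ to $\hat\eta_l$. The noise contributes $2J\sigma/\sqrt n$ in root mean square.

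The total root-mean-square error is therefore at most $CN^5J^2L/\sqrt n$. Chebyshev's inequality and a union bound finish the proof. ∎

*Lemma 4.* For $|z|\le2\beta$, we have $|k_iz/\mu_i|\le1/5$. Hence $(\mu_i+k_iz)^{-1}$ has real part at least $5/3$ and modulus at most $12.5$. If $\operatorname{Re}Y_{i+1}\ge1$, the second summand of $Y_i$ in (3) has modulus at most $1/99$ and differs from $z/m_i$ by at most $2|z|^2$. Backward induction proves part 2, and also part 3 on this disc.

Now let $|z|\ge2\beta$ and $\operatorname{Re}z\ge-\beta$. By conjugation, assume $\operatorname{Im}z\ge0$. Put
$$
\vartheta=\arg z\le2\pi/3,\qquad \vartheta'=\arg(z+1/20)<\pi/2.
$$
Then $\vartheta+\vartheta'<\pi$. This is clear if $\operatorname{Re}z\ge0$, and otherwise follows from $\operatorname{Re}z+1/20>|\operatorname{Re}z|$.

Consequently, the sector $S=\{w\ne0:-\vartheta\le\arg w\le\vartheta'\}$ is closed under addition. So is its conjugate $\bar S$, which consists of the reciprocals of elements of $S$. Both $m_i/z$ and $\mu_i+k_iz$ lie in $S$, the latter because $\mu_i/k_i\ge1/20$. Induction in (3) gives $Y_i\in\bar S$. Thus $|\arg Y_i|\le2\pi/3$, which implies $|1+Y_i|\ge(1+|Y_i|)/2$. This proves part 3.

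The identity in part 1 holds for $i=N+1$ by the wall condition. If it holds for $i+1$, then (1) gives $f_i=-(m_i/z+1/Y_{i+1})sx_i$. Substitution into $sx_{i-1}=sx_i-sf_i/g_i$ proves it for $i$. The preceding arguments show that no denominator vanishes. ∎

*Lemma 5.* Consider
$$
u\longmapsto\frac{(z+1)\rho(u)}{(u+1)(u-z)B(u)}
$$
on $\operatorname{Re}u\ge-\beta$. It is $O(|u|^{-2})$ at infinity. Since $|B|=1$ on the boundary line, its integral along that line has modulus at most $C$. Its residues sum to $[\rho(z)-\sum_l\gamma_l(z)\rho(z_l)]/B(z)$. The first bound now follows from
$$
\left|\frac{z-z_l}{z-z_l+2\beta}\right|^2=1-\frac{4\beta(\beta+\operatorname{Re}z)}{|z-z_l+2\beta|^2}\le1-\frac{2\beta^2}{9L^2}.
$$
The nodes have spacing $L/J$, so the product formula for $\sinh$ gives
$$
\frac1{|B'(z_l)|}\le2\beta\prod_{h\ge1}\left(1+\frac{(2\beta J/L)^2}{h^2}\right)\le2\beta e^{2\pi\beta J/L}.
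$$
Hence $\sum_l|\gamma_l(z)|\le CJL^{-2}e^{2\pi\beta J/L}\le Ce^{J/L}$. ∎

### C. Proof of Theorem 1

Suppose that $\max_l|\hat\eta_l-\eta_l|\le\varepsilon$, that links $1,\dots,i-1$ have been recovered correctly, and that $\|T_{0:i-1}(j\omega_l)\|\le\Lambda$ for all $l$. The error in $\hat w_{i-1,l}$ is then at most $C\Lambda\varepsilon$.

The equation $(m_0s^2+g_0)x_0-f_1=1$ implies $\|w_0\|\ge c/L$. A $2\times2$ matrix of determinant one has the same norm as its inverse, so $\|w_{i-1}\|\ge c/(L\Lambda)$.

Write $w_{i-1}=(v,f)^T$. Lemma 4 gives $(f+v)/(f-v)=\rho_i(z_l)$ and $|f+v|\le2|f-v|$. Hence $|f-v|\ge c\|w_{i-1}\|$. If $L\Lambda^2\varepsilon\le c$, each ratio in Step 2a thus has error at most $CL\Lambda^2\varepsilon$. By Lemma 5,
$$
\max_{|z|\le\beta/2}|\hat\rho_i(z)-\rho_i(z)|\le Ce^{-cJ/L^2}+Ce^{J/L}L\Lambda^2\varepsilon.\tag{5}
$$

*Parts 1 and 2.* Suppose the right side of (5) is at most $\zeta^2$. By Lemma 4, $|1+\rho_i(\zeta)|\ge1/7$ and
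$$
G_i=\mu_i+k_i\zeta+O(\zeta^2).
$$
The grid spacings are at least $0.4/q$, so both roundings are correct when $\kappa$ is small.

Fix such a $\kappa$. Take $A$ large enough that the first term of (5) is at most $\zeta^2/2$, and set
$$
\varepsilon=c\zeta^2e^{-J/L}/(L\Lambda^2).
$$
By induction, all links are recovered, provided that Stage 1 attains accuracy $\varepsilon$ and $\Lambda$ bounds every $\|T_{0:i}(j\omega_l)\|$. Since $J,L\le CN$, Lemma 3 gives this accuracy with probability at least $0.9$ once
$$
\ln n\ge C(bL+\ln\Lambda+\ln N).
$$

For an arbitrary chain, Lemma 2 permits $\ln\Lambda=CN/L$. For the random chain, apply Markov's inequality to $\sum_{i,l}\|T_{0:i}(j\omega_l)\|^2$. It shows that $\Lambda^2=CNJe^{CN/L^2}$ is valid with probability at least $0.9$. The stated choices of $L$ give the two sample bounds, and $J\le CN$ gives the operation count.

*Part 3.* Let $\varepsilon=e^{-2J}$. Output any admissible $\tilde\theta$ whose interpolations are all within $\varepsilon$ of the $\hat\eta_l$. By Lemma 3, $\theta$ itself qualifies with probability at least $0.9$. Work on this event, and put
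$$
\Delta_i=\max_{|z|=\beta/2}|Y_i-\tilde Y_i|.
$$
Applying (5) to both chains, with $i=1$ and $\Lambda=1$, gives $\Delta_1\le Ce^{-cJ}$.

By Lemma 4, $Y_i(0)=1/\mu_i$ and $Y_i'(0)=1/m_i-k_i/\mu_i^2$. Cauchy's estimates therefore give $|k_i-\tilde k_i|+|\mu_i-\tilde\mu_i|\le C\Delta_i$. Subtracting the recursions (3) yields
$$
Y_i-\tilde Y_i=\frac1{\mu_i+k_iz}-\frac1{\tilde\mu_i+\tilde k_iz}
+\frac{z^2(Y_{i+1}-\tilde Y_{i+1})}{(m_iY_{i+1}+z)(m_i\tilde Y_{i+1}+z)}.
$$
Thus $\Delta_{i+1}\le C\Delta_i$, and $\|\theta-\tilde\theta\|_\infty\le C^Ne^{-cJ}\le e^{-N}$ for large $A$. ∎

### D. Three Comparison Lemmas

For two chains, let $\Delta H(\omega)=\max_{p,p'}|H_{pp'}(j\omega)-\tilde H_{pp'}(j\omega)|$.

**Lemma 7.** If two chains share their known parameters and $\sup_\omega\Delta H\le\varepsilon$, then the output distributions of any procedure are within total variation distance $CN\varepsilon\sqrt n$.

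*Proof.* For a stable, strictly proper scalar rational function, the $L^1$ norm of the impulse response is at most twice the sum of the Hankel singular values [18]. It is therefore at most twice the degree times the $H^\infty$ norm. Each $H_{pp'}-\tilde H_{pp'}$ has degree at most $4(N+1)$.

Given the same earlier samples and internal randomness, the two chains receive the same input up to the next sample. The conditional means of that sample thus differ by at most $CN\varepsilon$. By the chain rule, the relative entropy of the two experiments is at most $CnN^2\varepsilon^2$. Apply Pinsker's inequality. ∎

Define
$$
F(s)=\frac{T_{a:N-a}(s)-I}{s}=\sum_{i=a+1}^{N-a}\frac{T_i-I}{s}\,T_{a:i-1}.
$$
This function is analytic for $|s|<1$. For $|s|\le1/2$, Lemma 2 gives
$$
\|F(s)\|\le CNe^{CN|s|},\qquad
\mathbb E\|F(s)\|\le CNe^{CN(|\operatorname{Re}s|+|s|^2)},\tag{6}
$$
where the second bound is for the random chain.

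**Lemma 8.** Let two chains differ only in middle springs. Let $x$ be the response of the first to $p$, and $\tilde x$ the response of the second to $p'$. Then
$$
H_{pp'}-\tilde H_{pp'}=\sum_{i=a+1}^{N-a}(\tilde k_i-k_i)d_i\tilde d_i.\tag{7}
$$
Moreover,
$$
\Delta H(\omega)\le CN^3e^{-cN\min(\omega^2,1)}\quad\text{for all }\omega,\tag{8}
$$
$$
\Delta H(\omega)\le CN^4\|F(j\omega)-\tilde F(j\omega)\|\quad\text{for }|\omega|\le1/2.\tag{9}
$$

*Proof.* The resolvent identity and the symmetry of $Z$ give (7). Lemma 1 then gives (8). By (2), within the middle block,
$$
\det[w_i,\tilde w_i]-\det[w_{i-1},\tilde w_{i-1}]=s(\tilde k_i-k_i)d_i\tilde d_i.
$$
Sum over the block and use $\det\tilde T_{a:N-a}=1$. For $s\ne0$, this yields
$$
H_{pp'}-\tilde H_{pp'}=\det\big[(F-\tilde F)w_a,\ \tilde w_{N-a}\big].
$$
Lemma 1 gives (9), with the case $\omega=0$ following by continuity. ∎

**Lemma 9.** Let $A,\tau\ge1$. The $2\times2$ matrix functions that are analytic and bounded by $e^{A\tau}$ on a disc of radius $2R$ can be partitioned into at most $e^{CA^2\tau^2}$ classes, so that two functions in one class differ by at most $e^{-\tau}$ on the concentric closed disc of radius $R$.

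*Proof.* Expand in powers of $(s-s_0)/(2R)$, where $s_0$ is the center. The coefficients are bounded by $e^{A\tau}$. On the smaller disc, the terms after the first $\lceil CA\tau\rceil$ sum to at most $e^{-\tau}/4$. Classify functions by rounding the real and imaginary parts of the retained entries to multiples of $e^{-\tau}/20$. There are $O(A\tau)$ numbers to round, each with $e^{O(A\tau)}$ possible values. ∎

### E. Proof of Theorem 2

Let $\tau=c_0\tau_{\rm av}$ and $R=\tau/N\le c_0$. The small constant $c_0\le1/64$ is chosen below, and the constants preceding that choice do not depend on it.

*Covering the responses.* Take the discs of radius $R$ centered at $jhR$, for integers $|h|\le R^{-1/2}$. There are at most $3R^{-1/2}$ of them, and they cover $\{j\omega:|\omega|\le\sqrt R\}$. On the concentric discs of radius $3R$,
$$
|s|\le1/2,\qquad N(|\operatorname{Re}s|+|s|^2)\le19\tau.
$$
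By Cauchy's formula, the maximum of $\|F\|$ on a disc of radius $2R$ is at most three times its mean on the concentric circle of radius $3R$.

Call a chain *regular* if $\|F\|\le e^{A\tau}$ on all the discs of radius $2R$. By (6) and Markov's inequality, for a suitable constant $A$ and large $N$, the random chain is regular with probability at least $1-e^{-\tau}$.

Condition on everything except the middle springs. Applying Lemma 9 to each disc partitions the regular spring vectors into at most
$$
\mathcal K=\exp(C\tau^2R^{-1/2})=\exp(Cc_0^{3/2}bN)
$$
classes. For two vectors in one class, use (9) when $|\omega|\le\sqrt R$ and (8) otherwise. This gives $\sup\Delta H\le CN^4e^{-c\tau}$. By Lemma 7, their output distributions are within $CN^5e^{-c\tau}\sqrt n$.

*Counting successes.* Call an estimate *successful* if at least $3N_b/4$ middle springs are correct. By Hoeffding's inequality and a union bound, respectively, a fixed estimate is successful with probability at most
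$$
\min\{e^{-N_b/8},\ 2^{N_b}q^{-3N_b/4}\}\le e^{-bN_b/9}.
$$
The last inequality uses the first term for $q\le3$ and the second for $q\ge4$.

Replace the output distribution of each regular vector by that of a fixed representative of its class. After this replacement, each class contributes at most $e^{-bN_b/9}$ to the success probability. Removing the conditioning, the true success probability is at most
$$
e^{-\tau}+CN^5e^{-c\tau}\sqrt n+\mathcal Ke^{-bN_b/9}.
$$
Choose $c_0$ so that $\mathcal K\le e^{bN_b/18}$. For a sufficiently small $c_1>0$ and $n\le e^{c_1\tau_{\rm av}}$, the sum is at most $e^{-c_1\tau_{\rm av}}$. Finally, $N_b/4\ge N/13$. ∎

For Remark 2, take $b=\ln2$ and define success through the independent fair bits $\mathbf 1\{k_i>1.25\}$. Lemma 2 covers the continuous distribution, and the rest of the proof is unchanged.

### F. Proofs of Lemma 6 and Theorem 3

*Lemma 6.* By symmetry, take $p=0$ and $\omega>0$. The largest cell size is at least $N/(360\tau)$. Hence some stack has $\omega\lambda\in[1,1.2]$.

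Let $Q(k)$ be the matrix in (4) with unit mass and stiffness $k$. The transfer matrix of one cell of this stack is
$$
P=e^{2j\omega\lambda Q(2)}e^{j\omega\lambda Q(1/2)}+O(1/\lambda),
$$
because each of its $3\lambda$ factors has error $O(\omega^2)$ and all partial products are bounded. Since $Q(k)^2=I/k$ and $\operatorname{tr}(Q(2)Q(1/2))=5/2$,
$$
\operatorname{tr}P=2-\tfrac92\sin^2(\sqrt2\,\omega\lambda)+O(1/\lambda).
$$
The squared sine exceeds $0.97$. Thus $|\operatorname{tr}P|\ge2.2$ when $\lambda_0$ is large.

Let $W_0,\dots,W_{2\tau}$ be the vectors $w_i$ at the cell boundaries of the stack. As $P+P^{-1}=(\operatorname{tr}P)I$,
$$
\|W_{h-1}\|+\|W_{h+1}\|\ge2.2\|W_h\|.
$$
The maximum of $\|W_h\|$ over $|h-\tau|\le h'$ therefore grows by a factor of at least $1.1$ with each increment of $h'$, up to $h'=\tau$. By Lemma 1, $\|W_\tau\|\le CN^2(1.1)^{-\tau}$.

Write $W_\tau=w_{i_*}$, where $i_*<a$. Multiply the equations of the carts $i>i_*$ by $\bar x_i$, sum, and take imaginary parts:
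$$
\omega\sum_{i>i_*}\mu_i|d_i|^2=-\operatorname{Im}(f_{i_*+1}\bar x_{i_*})\le\|w_{i_*}\|^2/\omega.
$$
Since $\omega\ge1/N$, the lemma follows. ∎

*Theorem 3.* Use the shield with $\tau=\lceil c_0\tau_{\rm wc}\rceil$, and put $R=360\tau/N$. For small $c_0$, the construction is admissible and $R\le1/4$.

By (6), $\|F\|\le e^{C\tau}$ on $|s|\le2R$. Lemma 9 partitions the $e^{bN_b}$ middle spring vectors into at most $e^{C\tau^2}$ classes, with $C$ independent of $c_0$. For small $c_0$, two distinct vectors share a class. For this pair:

- if $|\omega|\le R$, then (9) gives $\Delta H\le CN^4e^{-\tau}$;
- if $R\le|\omega|\le1/\lambda_0$, then (7), Lemma 6 and the Cauchy–Schwarz inequality give $\Delta H\le CN^6(1.1)^{-2\tau}$;
- if $|\omega|\ge1/\lambda_0$, then (8) gives $\Delta H\le CN^3e^{-cN}$.

Thus $\sup\Delta H\le CN^6e^{-c\tau}$, and Lemma 7 completes the proof. ∎

### G. Proof of Theorem 4

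Fix all parameters except the middle springs, and put $h=\lfloor(N_b-1)/4\rfloor$. The first $h$ Taylor coefficients of $F$ at zero define a continuous map from the boundary of the cube $[0.5,2]^{N_b}$ into $\mathbb R^{4h}\subseteq\mathbb R^{N_b-1}$.

By the Borsuk–Ulam theorem, two boundary points that are symmetric about the center of the cube have the same image. In some coordinate, one of them equals $0.5$ and the other equals $2$.

For these two chains, $F-\tilde F$ vanishes to order $h$ at zero. The Schwarz lemma and (6) give
$$
\|F(s)-\tilde F(s)\|\le e^{CN}(2|s|)^h,\qquad |s|\le1/2.
$$
Since $h\ge N/13$, this is at most $e^{-N}$ for $|s|\le\omega_*$, where $\omega_*>0$ is a small constant. Use (9) for $|\omega|\le\omega_*$ and (8) otherwise. Then $\sup\Delta H\le CN^4e^{-cN}$, and Lemma 7 completes the proof. ∎
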